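# N-step superlinear convergence of conjugate gradient and variable metric methods in Hilbert space

Claude

*Autonomous unpublished manuscript*

We consider uniformly convex functionals in a real Hilbert space whose Hessian is Dini continuous at the minimum point and equals $A$ there. For the BFGS method with initial operator $H_0$, asymptotically exact line searches and no restarts, we find the worst asymptotic reduction of the error in $N$ steps, for every $N$. It is the squared Chebyshev number of the essential spectrum of $H_0A$ with the point $1$ adjoined. For conjugate gradients on a quadratic functional the same formula holds with the set of accumulation points of the spectrum. In both cases this gives a necessary and sufficient condition for $N$-step superlinear convergence.

---

Let $Q_k$ be the error in the value of a functional after $k$ steps of a minimization method, and put

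$$q_N=\limsup_{k\to\infty}\frac{Q_{k+N}}{Q_k},$$

with $q_N=0$ if the method terminates. The convergence is *$N$-step superlinear* if $q_N=0$. Fortuna [5] proved this property for the Conjugate Gradient Method (CGM) on a quadratic functional whose Hessian is an algebraic operator of degree $N$ plus a compact operator; see also [6, 20]. The corresponding fact about Jacobi matrices goes back to Krein [1]. The property is much stronger than $Q_k^{1/k}\to0$, which holds whenever the spectrum has zero capacity [13].

Two questions arise. Is the condition on the Hessian necessary? Does the result survive when the functional is not quadratic?

The second question is naturally asked of the variable metric methods. They coincide with CGM on quadratics [12], while unrestarted two-term recurrences can lose superlinear convergence even in finite dimension [3]. For variable metric methods $q_1=0$ in finite dimension [15, 18]. In Hilbert space superlinear convergence is known when $H_0A-I$ is compact [9], and it can fail otherwise [19]. The explicit superlinear estimates of [10, 17] involve the dimension, a trace or a determinant, and do not apply to a noncompact $H_0A-I$. The proof in [5] needs the mutual orthogonality of all gradients, which is lost for a nonquadratic functional.

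In this paper we answer both questions by computing the worst value of $q_N$. The main step restores the lost orthogonality in a larger space. It shows that the values produced by BFGS on a nonquadratic functional are *exactly* the values produced by CGM on a compact perturbation of $H_0A\oplus I$. The summand $I$ cannot be removed: unless $1$ already belongs to the essential spectrum, nonlinearity costs one additional step.

Two ideas are borrowed from rounding error analysis. Greenbaum [8] interpreted a perturbed recurrence as exact CGM for a larger problem. Products of reflections in an augmented space were used, after an observation of Sheffield, by Björck and Paige [2, 14].

**Problem.** A typical example is the nonlinear version of the delay problem of [5]:

$$\dot x(t)=f(x(t),x(t-h))+Fu(t),\qquad Q(u)=\int_{t_0}^{t_1}\Big[\psi(x(t))+\tfrac12(u(t),Ru(t))\Big]dt. \tag{1}$$

Here a continuous initial history is given, $f,\psi\in C^3$, $f$ is Lipschitz, and $F$ and $R>0$ are constant matrices. The second variation of $Q$ on $L^2$ is $\langle v,Rv\rangle$ plus a bounded quadratic form in the variation of the state, which depends compactly on $v$. So the Hessian is $R$ plus a compact operator.

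In general, let $X$ be a real Hilbert space. An operator is called *positive* if it is bounded and selfadjoint, with spectrum in $(0,\infty)$. We write $a\otimes b$ for the operator $x\mapsto\langle b,x\rangle a$.

A functional $Q\in C^2(D)$, with $D\subset X$ open and convex, is called *admissible* if it has a minimum $Q(\hat u)=0$ in $D$ and, with $A=Q''(\hat u)$,

$$mI\le Q''(u)\le MI,\qquad \|Q''(u)-A\|\le\omega(\|u-\hat u\|),\qquad u\in D.$$

Here $m>0$, and $\omega$ is nondecreasing with $\int_0^1\omega(t)\,dt/t<\infty$. Hölder continuity of the Hessian is enough for the second condition.

We use the BFGS algorithm, referred to as **(a)**:

0. Choose $u_0\in D$ and a positive operator $H_0$; set $k=0$.
1. Compute the gradient $g_k$ at $u_k$. Stop if $g_k=0$.
2. Choose $\alpha_k>0$ so that $s_k=-\alpha_kH_kg_k$ gives $u_{k+1}=u_k+s_k\in D$ and $Q(u_{k+1})<Q(u_k)$.
3. With $y_k=g_{k+1}-g_k$, $\tau_k=\langle y_k,s_k\rangle$ and $V_k=I-y_k\otimes s_k/\tau_k$, put
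$$H_{k+1}=V_k^*H_kV_k+s_k\otimes s_k/\tau_k .$$
4. Increase $k$ by one and return to 1.

All the $H_k$ are positive. We write

$$Q_k=Q(u_k),\qquad \rho_k=\langle g_{k+1},s_k\rangle/\tau_k .$$

The line searches are *exact* if all $\rho_k=0$, and *asymptotically exact* if $\rho_k\to0$, at any speed. With exact line searches all positive updates of the Broyden class, including DFP, give the same points [4]; the proof is algebraic and holds in $X$. If moreover $Q$ is quadratic, these are the points of CGM preconditioned by $H_0$ [12].

Put $T=H_0A$. This operator is positive for the inner product $\langle A\cdot,\cdot\rangle$. Let $\operatorname{sp}'T$ be the set of accumulation points of its spectrum. The essential spectrum $\operatorname{sp}_eT$ consists of $\operatorname{sp}'T$ and the eigenvalues of infinite multiplicity. Put

$$\Sigma=\operatorname{sp}_eT\cup\{1\}.$$

Let $\Pi_k$ be the set of real polynomials of degree at most $k$ with $p(0)=1$. The Chebyshev number of a compact set $K\subset(0,\infty)$ is

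$$t_N(K)=\min_{p\in\Pi_N}\max_{\lambda\in K}|p(\lambda)|,\qquad t_N(\emptyset)=0 .$$

It vanishes if and only if $K$ has at most $N$ points.

**THEOREM 1.** *Let $A$ and $H_0$ be positive operators.*

*(i) For every admissible $Q$ with $Q''(\hat u)=A$, and every run of (a) with asymptotically exact line searches,*

$$q_N\le t_N(\Sigma)^2,\qquad N=1,2,\dots \tag{2}$$

*(ii) For each $\beta\in(0,1)$ there are such a functional on $D=X$, with $\beta$-Hölder Hessian, and a run with exact line searches, for which (2) is an equality for all $N$. If $T$ has an $A$-orthonormal basis of eigenvectors, the functional can be taken $C^\infty$, with bounded derivatives of every order $\ge2$.*

**THEOREM 2.** *For the quadratic functional with Hessian $A$ and exact line searches, that is, for CGM,*

$$\sup_{u_0\in X}q_N=t_N(\operatorname{sp}'T)^2,\qquad N=1,2,\dots$$

**COROLLARY.** *(i) CGM on a quadratic functional is $N$-step superlinear from every starting point if and only if the spectrum of $T$ has at most $N$ accumulation points.*

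*(ii) All the runs in Theorem 1(i) are $N$-step superlinear if and only if $p(T)$ is compact for some polynomial $p\ne0$ of degree at most $N$ with $p(1)=0$. The condition remains necessary if only $C^\infty$ functionals and exact line searches are allowed.*

For a positive operator $J$ and a vector $r$ put

$$E_k(J,r)=\min_{p\in\Pi_k}\|p(J)r\|^2 .$$

This is twice the $k$-th value of CGM for $\frac12\langle u,Ju\rangle$, started at $J^{-1/2}r$. Let $\varepsilon_k$ be the maximum of $\|A^{-1/2}Q''(u)A^{-1/2}-I\|$ on the segment $[u_k,u_{k+1}]$, and let $\|\cdot\|_1$ be the trace norm. Inequality (2) will follow from the next result.

**THEOREM 3.** *Consider an infinite run as in Theorem 1(i), and give $X$ the inner product $\langle A\cdot,\cdot\rangle$. There are an operator $S$ on $X\oplus\ell^2$ with $S-I$ compact, a closed subspace $\mathcal W$ reducing $S^*(T\oplus I)S$, and a vector $r\in\mathcal W$, such that the restriction $J$ of $S^*(T\oplus I)S$ to $\mathcal W$ is positive and*

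$$2Q_k=E_k(J,r),\qquad k=0,1,\dots$$

*If $\sum|\rho_k|<\infty$, then $S-I$ is of trace class. If $\varepsilon=\sum(\varepsilon_k+|\rho_k|)\le1/10$, then $\|S-I\|_1\le C\varepsilon$ with an absolute constant $C$.*

The proofs use five lemmas. From now on $X$ carries the inner product $\langle A\cdot,\cdot\rangle$. This replaces $g_k$ by $A^{-1}g_k$ and $H_k$ by $H_kA$. It preserves the form of (a), admissibility, and the points $u_k$. So we may assume

$$A=I,\qquad H_0=T,\qquad \hat u=0 .$$

We shall need three classical facts. For a finite measure $\mu$ with compact support in $(0,\infty)$, let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$ and put $E_k(\mu)=\min_{p\in\Pi_k}\|p\|_\mu^2$. Thus $E_k(J,r)=E_k(\mu)$ for the spectral measure $\mu$ of $r$.

- **(F1)** For $Q(u)=\frac12\|u\|^2$ and exact line searches, $\|g_k\|^2=E_k(H_0,g_0)$. This is the equivalence with CGM.
- **(F2)** If the support of $\mu$ has more than $k$ points, then $E_k(\mu)>0$, and $E_k$ is continuous at $\mu$ as a function of the moments of order at most $2k$. Indeed, the Gram matrix is then nonsingular.
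- **(F3)** If $K$ has more than $N$ points, there is a probability measure $\nu$ on exactly $N+1$ points of $K$ with $E_N(\nu)=t_N(K)^2$ (cf. [7]).

To see (F3), let $p$ be the extremal polynomial. Then $0$ lies in the convex hull of the vectors $p(\lambda)(\lambda,\dots,\lambda^N)$ with $\lambda\in K$ and $|p(\lambda)|=t_N(K)$. Carathéodory's theorem gives a measure on at most $N+1$ such points for which $p$ is optimal in $L^2$. Fewer points would give $E_N=0$.

The first lemma is the argument of [5], applied to an arbitrary polynomial.

**LEMMA 1.** *If $J$ is positive and $E_k=E_k(J,r)>0$ for all $k$, then $\limsup E_{k+N}/E_k\le t_N(\operatorname{sp}_eJ)^2$.*

*Proof.* Let $r_k=p_k(J)r$ be the minimizing vector. It is orthogonal to $Jr,\dots,J^kr$. Since $J$ is positive, the vectors $J^ir$, $i\ge1$, span a dense subspace of the cyclic subspace of $r$. Hence $\bar r_k=r_k/\|r_k\|$ tends weakly to $0$.

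For $p\in\Pi_N$ we have $pp_k\in\Pi_{k+N}$, so $E_{k+N}/E_k\le\|p(J)\bar r_k\|^2$. For every $\eta>0$, the operator $p(J)$ is the sum of an operator of finite rank and one of norm at most $\max_{\operatorname{sp}_eJ}|p|+\eta$. The first of these sends $\bar r_k$ to a sequence tending to $0$ in norm. Q.E.D.

Put $h_k=\langle g_k,H_kg_k\rangle$ and $\Delta_k=2(Q_k-Q_{k+1})>0$. Taylor's formula gives

$$y_k=G_ks_k,\qquad \Delta_k=\langle G_k's_k,s_k\rangle-2\rho_k\tau_k, \tag{3}$$

where $G_k$ and $G_k'$ are averages of $Q''$ over $[u_k,u_{k+1}]$. The next lemma is Powell's trace and determinant argument [16], applied to the finite rank part of the operators.

**LEMMA 2.** *For an infinite run as in Theorem 1(i), $Q_k\to0$ geometrically and $\sum\varepsilon_k<\infty$.*

*Proof.* After discarding finitely many steps we have $|\rho_k|\le m/(4M)$. Then (3) gives $\Delta_k\ge m\tau_k/(2M)$ and $\|y_k\|^2\le M\tau_k$.

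Let $B_k=H_k^{-1}$. Since $\alpha_kh_k=(1-\rho_k)\tau_k$, the usual identities for the BFGS update read

$$B_{k+1}=B_k-\frac{g_k\otimes g_k}{h_k}+\frac{y_k\otimes y_k}{\tau_k},\qquad \det(H_kB_{k+1})=\frac{h_k}{(1-\rho_k)^2\tau_k}.$$

The determinant is that of the identity plus an operator of finite rank.

The operator $B_k-B_0$ has rank at most $2k$ and is $\ge-\|B_0\|I$. Taking its trace gives

$$\sum_{j<k}\|g_j\|^2/h_j\le k(M+2\|B_0\|).$$

Also

$$\det(H_0B_k)\le\exp\operatorname{tr}\big(H_0(B_k-B_0)\big)\le\exp(kM\|H_0\|).$$

By the inequality of the means, these two bounds give $\prod_{j<k}\|g_j\|^2/\tau_j\le C^k$.

Since $2mQ_j\le\|g_j\|^2$, it follows that $\prod_{j<k}(1-Q_{j+1}/Q_j)\ge c^k$ for some $c>0$. The inequality of the means now gives $Q_k\le(1-c)^kQ_0$. Thus $u_k\to0$ geometrically, and the condition on $\omega$ makes $\varepsilon_k$ summable. Q.E.D.

We now enlarge the space. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. On $X\oplus\ell^2$ put $Z=T\oplus I$ and

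$$\tilde s_k=\frac{s_k}{\sqrt{\tau_k}},\qquad \tilde y_k=\frac{y_k}{\sqrt{\tau_k}},\qquad R_k=I-(\tilde y_k-e_k)\otimes(\tilde s_k-e_k).$$

The operator $R_k$ is an oblique reflection. It acts by

$$R_kx=V_kx+\langle\tilde s_k,x\rangle e_k\quad(x\in X),\qquad R_ke_k=\tilde y_k,\qquad R_ke_j=e_j\quad(j\ne k). \tag{4}$$

Define

$$\Phi_k=R_0R_1\cdots R_{k-1}\quad(\Phi_0=I),\qquad z_k=\Phi_kg_k,\qquad X_k=X\oplus\overline{\operatorname{lin}}\{e_j:j\ge k\}.$$

The vectors $z_k$ will play the part of the orthogonal gradients of CGM.

**LEMMA 3.** *Whatever the step lengths, $\langle Zz_k,z_k\rangle=h_k$, and $Zz_k\perp\Phi_nX_n$ for $n>k$. In particular $\langle Zz_k,z_n\rangle=0$ for $n\ne k$. Moreover,*

$$z_{k+1}-z_k=\sqrt{\tau_k}\,\big[(1-\rho_k)\Phi_{k+1}e_k+\rho_ke_k\big]. \tag{5}$$

*Proof.* By (4), $R_k$ maps $X_{k+1}$ into $X_k$. The update formula for $H_{k+1}$ says precisely that

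$$\langle(H_k\oplus I)R_kx,R_kx'\rangle=\langle(H_{k+1}\oplus I)x,x'\rangle,\qquad x,x'\in X_{k+1}.$$

By induction,

$$\langle Z\Phi_kx,\Phi_kx'\rangle=\langle(H_k\oplus I)x,x'\rangle,\qquad x,x'\in X_k. \tag{6}$$

Taking $x=x'=g_k$ gives the first assertion.

Let $x\in X_{k+1}$ have component $x^0$ in $X$. By (6),

$$\langle Zz_k,\Phi_{k+1}x\rangle=\langle H_kg_k,V_kx^0\rangle=0,$$

because $H_kg_k$ is parallel to $s_k$ and $V_k^*s_k=0$. The spaces $\Phi_nX_n$ decrease with $n$, so the second assertion follows.

Finally, (4) gives

$$R_kg_{k+1}=g_k+(1-\rho_k)y_k+\rho_k\sqrt{\tau_k}\,e_k .$$

Apply $\Phi_k$, and use $\Phi_ke_k=e_k$ and $\Phi_k\tilde y_k=\Phi_{k+1}e_k$. This gives (5). Q.E.D.

**Proof of Theorem 3.** Put $\hat s_k=s_k/\|s_k\|$. We compare $R_k$ with the orthogonal reflection

$$U_k=I-(\hat s_k-e_k)\otimes(\hat s_k-e_k).$$

By (3), both $\tilde s_k$ and $\tilde y_k$ differ from $\hat s_k$ by $O(\varepsilon_k)$. Hence $\|R_k-U_k\|_1=O(\varepsilon_k)$.

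Let $W_k=U_0\cdots U_{k-1}$ and $S_k=\Phi_kW_k^*$. Then $S_0=I$ and

$$S_{k+1}=S_k\big(I+W_k(R_k-U_k)U_kW_k^*\big).$$

By Lemma 2 this product converges in norm to an operator $S_\infty$, and

$$\|S_\infty-I\|_1\le\exp\Big(\sum_k\|R_k-U_k\|_1\Big)-1. \tag{7}$$

Put $w_k=W_{k+1}e_k$. For $n>k$ we have $w_k=W_ne_k$, so the $w_k$ are orthonormal. Let $\mathcal W$ be their closed span. For $n>k$ we also have $S_nw_k=\Phi_ne_k=\Phi_{k+1}e_k$. Therefore $S_\infty w_k=\Phi_{k+1}e_k$.

If $x\perp\mathcal W$, then $W_n^*x\in X_n$, and so $S_nx\in\Phi_nX_n$ for every $n$. Lemma 3 gives in the limit

$$\langle Zz_k,S_\infty x\rangle=0\qquad(x\perp\mathcal W,\ k\ge0). \tag{8}$$

The errors of the line searches are absorbed by diagonal operators, which is why they need not be summable. Put

$$a_k=(1-\rho_k)\sqrt{\tau_k/\Delta_k}-1,\qquad b_k=\rho_k\sqrt{\tau_k/\Delta_k},$$

$$S=S_\infty+S_\infty\sum_ka_k\,w_k\otimes w_k+\sum_kb_k\,e_k\otimes w_k .$$

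By (3), $a_k$ and $b_k$ are $O(\varepsilon_k+|\rho_k|)$. Thus $S-I$ is compact, and it is of trace class if $\sum|\rho_k|<\infty$. When $\varepsilon\le1/10$ all the implied constants are absolute, and (7) gives $\|S-I\|_1\le C\varepsilon$.

We have $S=S_\infty$ on $\mathcal W^\perp$, and by (5)

$$Sw_k=(z_{k+1}-z_k)/\sqrt{\Delta_k}.$$

So (8) shows that $\mathcal W$ reduces $S^*ZS$. By Lemma 3 the restriction $J$ is tridiagonal in the basis $(w_k)$, with

$$\langle Jw_k,w_k\rangle=\frac{h_k+h_{k+1}}{\Delta_k},\qquad \langle Jw_k,w_{k+1}\rangle=-\frac{h_{k+1}}{\sqrt{\Delta_k\Delta_{k+1}}}\neq0. \tag{9}$$

Let $r=\sum_k\sqrt{\Delta_k}\,w_k$. The series converges because $\sum\Delta_k=2Q_0$. From (9) we get $Jr=h_0\Delta_0^{-1/2}w_0$, and hence

$$\operatorname{lin}\{Jr,\dots,J^kr\}=\operatorname{lin}\{w_0,\dots,w_{k-1}\}.$$

The squared distance from $r$ to this space is $\sum_{j\ge k}\Delta_j=2Q_k$, as required.

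It remains to check that $J$ is positive. Clearly $J\ge0$. By Weyl's theorem on compact perturbations,

$$\operatorname{sp}_eJ\subset\operatorname{sp}_eZ=\Sigma. \tag{10}$$

The range of $J$ contains every $w_k$, so its kernel is trivial. Together with (10) this gives $0\notin\operatorname{sp}J$. Q.E.D.

**Proof of Theorem 1(i).** Combine Theorem 3, inclusion (10) and Lemma 1. Q.E.D.

To prove sharpness we first prescribe the gradients and then fit a functional to them. This is a customary way to build examples for variable metric methods; a recent one is [11]. Consider the recurrence

$$s_k=-\frac{\langle g_k,H_kg_k\rangle}{\|H_kg_k\|^2}H_kg_k,\qquad g_{k+1}=g_k+s_k+\gamma_k,\qquad\gamma_k\perp s_k, \tag{11}$$

with $H_0=T$ and $H_{k+1}$ given by step 3 of (a). Here $g_{k+1}\perp s_k$ and $\tau_k=\|s_k\|^2$. By the choice of $\gamma_k$ we can make $g_{k+1}$ any vector orthogonal to $s_k$. As long as $\gamma_k=0$, (11) is algorithm (a) for $\frac12\|u\|^2$ with exact line searches.

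Let $\varphi(t)=t^{1+\beta}$. If $T$ has an orthonormal eigenbasis, take instead $\varphi(t)=e^{-1/t}$. In both cases $\varphi(t)/t$ is nondecreasing and at most $1$ on $(0,1]$.

**LEMMA 4.** *Suppose $\Sigma\ne\{1\}$. There is $\vartheta<1$, depending only on $T$, such that for every $\eta\in(0,1/4]$ some solution of (11) satisfies*

$$\|g_0\|=1,\qquad 0<\|g_{k+1}\|\le\vartheta\|g_k\|,\qquad\|\gamma_k\|\le\eta\,\varphi(\|g_k\|),$$

*and $\limsup_k\|g_{k+N}\|/\|g_k\|\ge t_N(\Sigma)$ for every $N$.*

*Proof.* Choose finitely supported probability measures $\nu_1,\nu_2,\dots$ on $\Sigma$, each with an atom at $1$ and at least one other atom, such that

$$\limsup_jE_N(\nu_j)=t_N(\Sigma)^2\quad\text{for every }N.$$

To obtain them, list each measure from (F3) infinitely often and mix in a weight at $1$ that tends to zero.

We take $\gamma_k=0$ except at indices $0=k_0<k_1<\cdots$, with $k_{j+1}\ge k_j+2$. At $k=k_j$ we require

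$$\|g_k+s_k\|\le2^{-j-1}\eta\,\varphi(\|g_k\|), \tag{12}$$

$$\|g_{k+1}\|\le2^{-j-1}\eta\,\varphi(\|g_k\|). \tag{13}$$

These imply the required bound on $\gamma_k$.

*The start.* Fix $\lambda\in\operatorname{sp}_eT$. Take orthonormal vectors $a,b$ with $\|(T-\lambda)a\|\le t$ and $\|(T-\lambda)b\|\le t$. Put $g_0=a$, and let $g_1$ be the projection of $cb$ on $s_0^\perp$, where $c=\eta\varphi(1)/2$. Then (13) holds at $k_0$.

If $t=0$, everything takes place in the plane of $a$ and $b$. We have $g_0+s_0=0$, $g_1=cb$ and $H_1g_1=\lambda c(b+ca)$. The last vector is not parallel to $g_1$, so $g_2\ne0$. By (F1), $g_2+s_2=0$.

In general, the norms of these vectors depend continuously on finitely many inner products of the vectors $T^ia$, $T^ib$. So for small $t$ we have $g_2\ne0$, and (12) holds at $k_0=0$ and at $k_1=2$.

*The inductive step.* Suppose the sequence has been built up to $k=k_j$, where $j\ge1$, with $g_k\ne0$, $\gamma_{k-1}=0$ and (12). Put $v_0=s_{k-1}/\|s_{k-1}\|$. Since $H_ky_{k-1}=s_{k-1}$ and $y_{k-1}=s_{k-1}$, we have $H_kv_0=v_0$. Also $v_0\perp g_k$, and hence $v_0\perp s_k$.

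For $v\perp s_k$, let $H(v)$ be the operator $H_{k+1}$ obtained from the choice $g_{k+1}=v$. Then $\|H(v)-H(0)\|=O(\|v\|)$ as $v\to0$, and $H(0)-T$ has finite rank. For $v=0$ we have $y_k=-g_k\perp v_0$, and the update formula gives $H(0)v_0=v_0$. The method has therefore supplied an eigenvector with eigenvalue $1$.

Write $\nu_j=\sum_{i=0}^dc_i^2\delta_{\lambda_i}$, with distinct $\lambda_i$, $\lambda_0=1$, $c_i>0$ and $d\ge1$. The points $\lambda_1,\dots,\lambda_d$ lie in $\operatorname{sp}_eH(0)$. By Weyl's criterion, for each $t>0$ we can extend $v_0$ to an orthonormal system $v_0,\dots,v_d$ in $s_k^\perp$ with $\|(H(0)-\lambda_i)v_i\|\le t$. Choose

$$g_{k+1}=t\sum_ic_iv_i .$$

For every fixed polynomial $p$, as $t\to0$,

$$p(H_{k+1})g_{k+1}=t\sum_ic_ip(\lambda_i)v_i+O(t^2). \tag{14}$$

Continue (11) with $\gamma=0$. By (F1), (F2) and (14),

$$\|g_{k+1+n}\|^2/t^2\to E_n(\nu_j)>0,\qquad 0\le n\le d.$$

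Put $k'=k+1+d$. Using (F1) and (14) with $p(z)=\prod_{i=0}^d(1-z/\lambda_i)$, we get

$$\|g_{k'}+s_{k'}\|=O(t^2)=O(\|g_{k'}\|^2).$$

Suppose $\varphi(t)=t^{1+\beta}$. For sufficiently small $t$, (13) holds at $k_j$ and (12) holds at $k_{j+1}=k'$. We can also ensure

$$\|g_{k+1+n}\|^2/\|g_{k+1}\|^2\ge E_n(\nu_j)-1/j,\qquad n\ge0. \tag{15}$$

For $n>d$ this is automatic, because $E_n(\nu_j)=0$.

Suppose instead that $T$ has an eigenbasis. We take $a$, $b$ and, at each stage, $v_1,\dots,v_d$ among the basis vectors not yet used. The span of the vectors used so far has finite dimension. It contains all the $g_i$ and $s_i$ constructed, and it is invariant under the $H_i$, which equal $T$ on its complement. By (F1) the continuation with $\gamma=0$ terminates. We take for $k_{j+1}\ge k'$ the last index with nonzero gradient. The left side of (12) then vanishes, so (12) holds for any $\varphi$.

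In both cases (15) gives the assertion about the upper limits.

*Uniform decrease.* Let $P$ be the orthogonal projection on $s_k^\perp$, and put $L=I-\gamma_k\otimes s_k/\|s_k\|^2$. Then

$$H_{k+1}=L^*(PH_kP+I-P)L .$$

Both $\|L\|$ and $\|L^{-1}\|$ are at most $1+\|\gamma_k\|/\|s_k\|$. At $k=k_j$, (12) gives $\|s_k\|\ge\|g_k\|/2$. Hence $\sum_k\|\gamma_k\|/\|s_k\|\le4\eta\le1$.

It follows that every $H_k$ has condition number at most

$$\kappa=e^4\max(1,\|T\|)\max(1,\|T^{-1}\|).$$

When $\gamma_k=0$,

$$\|g_{k+1}\|=\min_\alpha\|g_k-\alpha H_kg_k\|\le(1-1/\kappa)\|g_k\|.$$

At the other indices (13) gives a stronger bound. So we may take $\vartheta=1-1/\kappa$. Q.E.D.

**Proof of Theorem 1(ii).** If $\Sigma=\{1\}$, both sides of (2) vanish and the quadratic functional will do. Otherwise take the sequence of Lemma 4 and put $u_k=-\sum_{i\ge k}s_i$. Then $u_{k+1}=u_k+s_k$ and $g_k-u_k=-\sum_{i\ge k}\gamma_i$. Therefore

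$$\|g_k-u_k\|\le\frac{\eta\,\varphi(\|g_k\|)}{1-\vartheta}. \tag{16}$$

Let $\xi=(1-\vartheta)/8$ and $\eta\le\xi(1-\vartheta)$. The ball with centre $u_k$ and radius $\xi\|g_k\|$ lies in the shell

$$(1-2\xi)\|g_k\|\le\|u\|\le(1+2\xi)\|g_k\|,$$

and these shells are disjoint. Take $\chi\in C^\infty(\mathbb R)$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Define

$$Q(u)=\tfrac12\|u\|^2+\sum_k\chi\Big(\frac{\|u-u_k\|^2}{\xi^2\|g_k\|^2}\Big)\langle g_k-u_k,\,u-u_k\rangle .$$

By (16), the $n$-th derivative of the $k$-th term is bounded by $C_n\eta\,\varphi(\|g_k\|)\|g_k\|^{1-n}$, with $C_n$ independent of $k$ and $\eta$. The terms have disjoint supports.

For $\varphi(t)=t^{1+\beta}$ it follows that $Q\in C^2$, that $Q''$ is $\beta$-Hölder, and that $Q'(0)=0$ and $Q''(0)=I$. For $\varphi(t)=e^{-1/t}$ the sum is $C^\infty$, with all derivatives bounded and vanishing at $0$. For small $\eta$ we have $\frac12I\le Q''\le\frac32I$, so $Q$ is admissible.

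By construction $Q'(u_k)=g_k$ and $\langle g_{k+1},s_k\rangle=0$. Thus $(u_k)$ is a run of (a) with exact line searches. Finally $Q_k=\frac12\|u_k\|^2$, and $\|u_k\|/\|g_k\|\to1$ by (16). Lemma 4 gives $q_N\ge t_N(\Sigma)^2$ for every $N$. Q.E.D.

In the quadratic case only the starting point is at our disposal. We shall place in it small spectral components which become dominant together at a chosen step. The last lemma shows that suitable steps exist, whatever the spectral type of $T$.

**LEMMA 5.** *Let $N\ge1$ and $\zeta>0$. Let $x_1,x_2,\dots$ be distinct points of $(0,1]$, each isolated from the others. There are disjoint closed intervals $I_l$ of positive length, centred at $x_l$, with the following property.*

*Let $L$ be a finite set of indices and $\mu\ne0$ a finite measure on $[0,1]\cap\bigcup_{l\in L}I_l$. Let $P$ consist of $N+2$ points of $\{0\}\cup\{x_l:l\notin L\}$. Then there is a polynomial $f$, of some degree $k\ge1$, such that*

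$$\|f\|_\mu\le1,\qquad |p(x)|\le\zeta\,|f(x)|\,\|p\|_\mu\quad(x\in P,\ \deg p<k). \tag{17}$$

*It can be chosen with $\min_P|f|$ arbitrarily large. If $\operatorname{supp}\mu$ is infinite, $k$ can be taken arbitrarily large at the same time. Otherwise $k$ is the number of points of $\operatorname{supp}\mu$.*

*Proof.* Choose $\theta>0$ with

$$2(N+2)\theta\le1,\qquad 2^{1/\theta}3^{-N-3}>1+\zeta^{-2}.$$

Choose $d_l\in(0,1/2]$ so that $x_l$ is at distance at least $2d_l$ from $0$ and from the other points. Put $\theta_l=2^{-l}\theta$, $\eta_l=d_l^{1/\theta_l}$ and $I_l=[x_l-\eta_l,x_l+\eta_l]$.

If the support has $k<\infty$ points, take for $f$ a large multiple of the monic polynomial of degree $k$ vanishing on it.

Suppose now that the support is infinite. Let $\pi_n$ be the monic orthogonal polynomials of $\mu$, and put

$$K_n(x)=\sum_{k\le n}\frac{\pi_k(x)^2}{\|\pi_k\|_\mu^2}=\max_{\deg p\le n}\frac{p(x)^2}{\|p\|_\mu^2},\qquad D_n(x)=\|\pi_n\|_\mu^2K_n(x),\qquad Y_n=2^{-n/2}\|\pi_n\|_\mu .$$

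Note that $Y_n\to0$. Below, $n$ is large and $c$ denotes positive constants independent of $n$.

*The zeros.* The zeros of $\pi_n$ lie in the convex hull of the support, and each gap of the support contains at most one of them. If $n_l$ of them lie in $I_l$, then $\sum_{l\in L}n_l\ge n-|L|$.

For $z=x_l+i\eta_l$, orthogonality gives

$$\int\frac{\pi_n(t)^2}{z-t}\,d\mu(t)=\pi_n(z)\int\frac{\pi_n(t)}{z-t}\,d\mu(t).$$

The imaginary part of the left side has modulus at least $\eta_l\|\pi_n\|_\mu^2/2$. The Schwarz inequality on the right then gives $|\pi_n(z)|\ge c\|\pi_n\|_\mu$. On the other hand, $|\pi_n(z)|\le2^{n/2}\eta_l^{n_l}$. Hence $d_l^{n_l}\ge cY_n^{\theta_l}$, and

$$2^{|L|-n}\ge\prod_{l\in L}d_l^{n_l}\ge cY_n^\theta. \tag{18}$$

*A lower bound for $D_n$.* Let $x\in P$, and let $2d$ be its distance from $\bigcup_{l\in L}I_l$. At most one zero of $\pi_n$ lies within distance $d$ of $x$. Remove the corresponding linear factor, if there is one, and call the resulting polynomial $p$. Then

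$$\|p\|_\mu\le\|\pi_n\|_\mu/d,\qquad |p(x)|\ge d^{|L|}\prod_{l\in L}d_l^{n_l}.$$

By (18),

$$D_n(x)\ge cY_n^{2\theta}. \tag{19}$$

*Growth at all points of $P$ in the same step.* The three-term recurrence is

$$\pi_k(x)=(x-a_k)\pi_{k-1}(x)-b_{k-1}^2\pi_{k-2}(x),$$

where $\pi_{-1}=0$, $a_k\in[0,1]$ and $b_k=\|\pi_k\|_\mu/\|\pi_{k-1}\|_\mu\le1$. We also have $D_k=\pi_k^2+b_k^2D_{k-1}$. On $[0,1]$ these give $\pi_k^2\le2D_{k-1}$, and so $D_k\le3D_{k-1}$.

Put $\Lambda_k=\min_{x\in P}K_k(x)/K_{k-1}(x)$. Since every factor in the following product is at most $1$,

$$\Lambda_k\ge b_k^{-2}\prod_{x\in P}\frac{D_k(x)}{3D_{k-1}(x)} .$$

Multiply over $k\le n$, and use (19) and then (18):

$$\prod_{k=1}^n\Lambda_k\ge c\,3^{-(N+3)n}Y_n^{-2+2(N+2)\theta}\ge c\,\big(2^{1/\theta}3^{-N-3}\big)^n .$$

Thus $K_n\to\infty$ on $P$, and $\Lambda_k>1+\zeta^{-2}$ for infinitely many $k$. For these $k$ the polynomial $f=\pi_k/\|\pi_k\|_\mu$ satisfies $f^2\ge\zeta^{-2}K_{k-1}$ on $P$. This gives (17) and the remaining assertions. Q.E.D.

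**Proof of Theorem 2.** By (F1), $2Q_k=E_k(T,g_0)$. The restriction of $T$ to the cyclic subspace of $g_0$ has only simple eigenvalues, so its essential spectrum lies in $\operatorname{sp}'T$. Lemma 1 gives the upper bound.

For the lower bound we may assume $t=t_N(\operatorname{sp}'T)>0$. Scaling $T$ changes neither side, so we may also assume $\|T\|\le1$. Let $\sum_{i=0}^Nm_i\delta_{\lambda_i}$ be the measure of (F3) for $\operatorname{sp}'T$, and fix $\delta\in(0,t/3)$.

Choose distinct points $x_{ji}\in\operatorname{sp}T\setminus\{\lambda_0,\dots,\lambda_N\}$, for $j\ge1$ and $0\le i\le N$, with $x_{ji}\to\lambda_i$ as $j\to\infty$. Each of them is isolated from the others. Put $\nu_j=\sum_im_i\delta_{x_{ji}}$. If all $x_{ji}$ are close enough to $\lambda_i$, then

$$\|p\|_{\nu_j}\ge(1-\delta)\,t\,|p(0)|,\qquad\max_{[0,1]}|p|\le C_0\|p\|_{\nu_j}\qquad(\deg p\le N), \tag{20}$$

with $C_0$ independent of $j$. Put $B=1/\delta$, and choose $\zeta$ with $\zeta(\sqrt{1+B}+4C_0)\le\delta$. Let $I_{ji}$ be the intervals given by Lemma 5.

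*One stage.* Let $\mu\ne0$ be a measure on $\operatorname{sp}T$ carried by the intervals with first index less than $j$. Take $f$ and $k$ from Lemma 5, with $P=\{0,x_{j0},\dots,x_{jN}\}$, and put

$$\mu'=\mu+Bf^{-2}\nu_j .$$

The polynomial $f/f(0)$ shows that $E_k(\mu')\le(1+B)/f(0)^2$.

Let $p$ be $f(0)$ times the minimizer for $E_{k+N}(\mu')$. Then $p(0)=f(0)$ and

$$\|p\|_\mu^2+B\|p/f\|_{\nu_j}^2=f(0)^2E_{k+N}(\mu')\le1+B .$$

Divide $p$ by $f$, so that $p=fp_1+p_2$ with $\deg p_1\le N$ and $\deg p_2<k$. By (17) and (20),

$$\max_P|p_2/f|\le\zeta\|p_2\|_\mu\le\zeta\big(\sqrt{1+B}+C_0\|p_1\|_{\nu_j}\big).$$

Since $\|p/f\|_{\nu_j}\le\sqrt2$, we get $\|p_1\|_{\nu_j}\le\sqrt2+1+\frac14\|p_1\|_{\nu_j}$. Hence $\|p_1\|_{\nu_j}\le4$, and so $|p_2/f|\le\delta$ on $P$.

In particular $|p_1(0)|\ge1-\delta$. By (20),

$$\|p/f\|_{\nu_j}\ge(1-\delta)^2t-\delta\ge t-3\delta .$$

Consequently

$$\frac{E_{k+N}(\mu')}{E_k(\mu')}\ge\frac{(t-3\delta)^2}{1+\delta}>\frac{(t-3\delta)^2}{1+2\delta}. \tag{21}$$

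*The starting vector.* Every neighbourhood of a point of $\operatorname{sp}T$ carries the spectral measure of some unit vector. Spectral measures carried by disjoint intervals add when the vectors are added.

Begin with a vector whose measure is carried by $I_{10}$, and perform the above stage for $j=2,3,\dots$. At each stage replace the $N+1$ new atoms by spectral measures of the same masses, carried by small subintervals of the $I_{ji}$. The support of $\mu'$ has more than $k+N$ points. So by (F2) the strict bound in (21) survives this replacement, and it also survives any later addition of sufficiently small total mass.

By Lemma 5, the mass added at each stage can be made as small as we wish. We choose these masses summable, and so small that all the earlier bounds persist. The indices $k$ can be taken to tend to infinity, since a finite support gains at least $N+1$ points at each stage.

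The sum of all the vectors is then a starting point $u_0=g_0$ with $q_N\ge(t-3\delta)^2/(1+2\delta)$. Let $\delta\to0$. Q.E.D.

**Proof of the Corollary.** Part (i) follows from Theorem 2.

For (ii), note that $p(T)$ is compact exactly when $p$ vanishes on $\operatorname{sp}_eT$. So the condition says that $\Sigma$ has at most $N$ points, and Theorem 1 gives the equivalence.

It remains to find a $C^\infty$ example when the condition fails. If $\operatorname{sp}T$ is countable, then $T$ has an eigenbasis and Theorem 1(ii) provides one. Otherwise $\operatorname{sp}'T$ is infinite, and Theorem 2 provides a quadratic one. Q.E.D.

**Remark 1.** Convexity is needed only near the solution, because discarding initial steps changes $H_0$ by an operator of finite rank. Consider a run for problem (1), with asymptotically exact line searches and all $\tau_k>0$, which converges to a local minimum with positive Hessian. Suppose $R$ has $n$ distinct eigenvalues. Theorem 1 gives:

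- $q_{n+1}=0$ for $H_0=I$;
- $q_n=0$ for $H_0=\lambda^{-1}I$, where $\lambda$ is any eigenvalue of $R$;
- $q_1=0$ for $H_0=R^{-1}$, which is the classical compact case.

**Remark 2.** The point $1$ matters already for $A=2I$ and $H_0=I$ in infinite dimension. The quadratic functional is minimized in one step. For admissible functionals with this Hessian at the minimum we always have $q_2=0$, but the largest value of $q_1$ is $t_1(\{1,2\})^2=1/9$. It is attained by a $C^\infty$ functional with the same Taylor series at the minimum as the quadratic.

**Remark 3.** If $\operatorname{sp}A=[m,M]$ with $m<M$, Theorem 2 gives $\sup q_1=\big(\frac{M-m}{M+m}\big)^2$ for CGM. This is the factor of steepest descent. The better factor with $\sqrt M$ and $\sqrt m$, quoted in [5] for single quotients, must therefore be understood as a bound on their geometric mean.

**Remark 4.** We claim nothing for line searches with $\rho_k\not\to0$, for Hessians that are merely continuous, or for the Fletcher–Reeves and Polak–Ribière recurrences on nonquadratic functionals. The extremal functionals of Theorem 1(ii) are not claimed to be of the special form (1).

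## References

1. AHIEZER N. I., KREIN M. G., Some questions in the theory of moments. Providence 1962.
2. BJÖRCK Å., PAIGE C. C., Loss and recapture of orthogonality in the modified Gram–Schmidt algorithm. *SIAM J. Matrix Anal. Appl.* 13 (1992).
3. CROWDER H., WOLFE P., Linear convergence of the conjugate gradient method. *IBM J. Res. Develop.* 16 (1972).
4. DIXON L. C. W., Quasi-Newton algorithms generate identical points. *Math. Programming* 2 (1972).
5. FORTUNA Z., Superlinear convergence of conjugate gradient method. *Control and Cybernetics*.
6. FORTUNA Z., Some convergence properties of the conjugate gradient method in Hilbert space. *SIAM J. Numer. Anal.* 16 (1979).
7. GREENBAUM A., Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.* 33 (1979).
8. GREENBAUM A., Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.* 113 (1989).
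9. GRIEWANK A., The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. *SIAM J. Numer. Anal.* 24 (1987).
10. JIN Q., JIANG R., MOKHTARI A., Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. *Advances in Neural Information Processing Systems* 37 (2024).
11. LIU B., LI C., WEN Z., The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596 (2026).
12. NAZARETH L., A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms. *SIAM J. Numer. Anal.* 16 (1979).
13. NEVANLINNA O., Convergence of iterations for linear equations. Basel 1993.
14. PAIGE C. C., An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process. *SIAM J. Matrix Anal. Appl.* 31 (2010).
15. POWELL M. J. D., On the convergence of the variable metric algorithm. *J. Inst. Math. Appl.* 7 (1971).
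16. POWELL M. J. D., Some global convergence properties of a variable metric algorithm for minimization without exact line searches. *SIAM–AMS Proc.* 9 (1976).
17. RODOMANOV A., NESTEROV Yu., New results on superlinear convergence of classical quasi-Newton methods. *J. Optim. Theory Appl.* 188 (2021).
18. STOER J., On the convergence rate of imperfect minimization algorithms in Broyden's β-class. *Math. Programming* 9 (1975).
19. STOER J., Two examples on the convergence of certain rank-2 minimization methods for quadratic functionals in Hilbert space. *Linear Algebra Appl.* 28 (1979).
20. WINTHER R., Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.* 17 (1980).
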